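# Concentration of the Hypergeometric Distribution under Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

We assign $n$ items to $r$ boxes of fixed capacities, with probability proportional to a product of arbitrary nonnegative weights, and count the defective items in a given set of boxes. This count is concentrated about its mean at the rate Hush and Scovel obtained for the hypergeometric distribution, once $r^2$ is added to the reciprocal of that rate. The order $r^2$ cannot be reduced.

---

The hypergeometric variable $K(n_1,n,m)$ is the number of defectives in a uniform sample of $n_1$ out of $n$ items, $m$ of which are defective. Following work of Serfling (1974), Hush and Scovel (2005) bounded each of its tails, at distance $\gamma\ge2$ from the mean, by $e^{-2\alpha(\gamma^2-1)}$, where

$$\alpha=\max\Big(\frac1{n_1+1}+\frac1{n-n_1+1},\ \frac1{m+1}+\frac1{n-m+1}\Big).$$

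They derive this rate from the slope of $\ln\big(p(k+1)/p(k)\big)$, where $p$ is the probability function. That slope does not change if the sampling favours defectives by an arbitrary odds ratio. This suggests asking how much bias the rate can tolerate. Suppose the sample and its complement are divided into groups, and every item has its own affinity for every group. Is the number of defectives in the sample still concentrated at a rate determined by $n_1$, $n$ and $m$? We show that the price of $r$ groups is an additive term of order $r^2$, whatever the affinities.

Here is the model. There are $r$ boxes, with integer capacities $R_1,\dots,R_r\ge0$ summing to $n$. An *assignment* is a map $\phi$ from items to boxes that puts exactly $R_k$ items in box $k$. Given weights $w_{kj}\ge0$, we choose an assignment with probability

$$\mathcal P(\phi)\ \propto\ \prod_{j=1}^n w_{\phi(j),j}. \tag{1}$$

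We assume only that some assignment has positive weight. Equivalently, the items choose boxes independently, each according to its own law, and we condition on every box being filled exactly. Equal weights give uniform sampling. The case $r=2$ includes Fisher's noncentral hypergeometric distribution and conditional Poisson sampling. For general $r$ the model includes contingency tables with $r$ rows, fixed margins and arbitrary odds ratios.

Our main result is the following.

**Theorem 0.1.** *Let $\phi$ have the law (1), and let $m$ of the $n$ items be defective. Fix a set of boxes of total capacity $n_1$, and let $K$ be the number of defectives assigned to these boxes. Put*

$$\nu=\min\Big(\frac{n_1(n-n_1)}n,\ \frac{m(n-m)}n\Big).$$

*Then $4\operatorname{Var}(K)\le\nu+r^2$, and for every $\gamma\ge0$*

$$\mathcal P(K-E(K)\ge\gamma)\le e^{-2\gamma^2/(\nu+r^2)}$$

*and*

$$\mathcal P(K-E(K)\le-\gamma)\le e^{-2\gamma^2/(\nu+r^2)}.$$

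It follows from a variance inequality for arbitrary bounded scores.

**Theorem 0.2.** *Let $\phi$ have the law (1), let $a_{kj}\in[0,1]$, and let $S=\sum_ja_{\phi(j),j}$. Then, for any numbers $b_1,\dots,b_r$ lying in an interval of length one,*

$$\operatorname{Var}(S)\le\sum_{j=1}^n\operatorname{Var}\big(a_{\phi(j),j}-b_{\phi(j)}\big)+r^2 .$$

With $b=0$, this says that the $n(n-1)$ covariances between the scores of distinct items add up to at most $r^2$, however large $n$ is. The inequalities of Hoeffding and Bernstein therefore survive the conditioning, with an additive correction.

**Corollary 0.3.** *In the setting of Theorem 0.2, let $n'$ be the number of items $j$ whose score $a_{kj}$ depends on $k$. For $\gamma\ge 0$, each of $\mathcal P(S-E(S)\ge\gamma)$ and $\mathcal P(S-E(S)\le-\gamma)$ is at most*

$$\min\bigg\{\exp\Big(-\frac{2\gamma^2}{n'+4r^2}\Big),\ \exp\Big(-\frac{\gamma^2}{2(E(S)+r^2+\gamma/3)}\Big)\bigg\}.$$

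We first set these bounds beside earlier ones. A direct calculation gives $\nu+\frac12\le1/\alpha<\nu+1$. So the rate in Theorem 0.1 is asymptotically that of Hush and Scovel whenever $r^2=o(\nu)$, including their gain when $m$ is small. We claim no improvement for uniform sampling, for which see Greene and Wellner (2017). Exponential bounds for two boxes are given by Bertail and Clémençon (2019).

For general $r$ and unrestricted weights we know of two earlier methods. To compare them, take equal capacities and $\nu$ of order $n$.

The first uses negative dependence. The content of a single box is strongly Rayleigh, by the closure properties in Borcea, Brändén, and Liggett (2009), so the inequality of Pemantle and Peres (2014) applies to it. Adding up the boxes controls deviations of order $\sqrt{nr}$.

The second uses approximate counting. The quantity $E(e^{tK})$ is a ratio of permanents of matrices with at most $r$ distinct rows. Anari, Charikar, Shiragur, and Sidford (2020) approximate such permanents by matrix scaling within a factor $\exp(O(r\ln(n/r)))$. The resulting tail bound carries a prefactor of that size, and so controls deviations of order $\sqrt{nr\ln(n/r)}$. Comparison with independent entries, as in Barvinok (2010) and Lyu and Mukherjee (2024), likewise costs a factor at least exponential in the number of constraints. See also Duan, Lyu, and Powell (2026) for concentration of weighted tables about the Schrödinger bridge.

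Theorem 0.1 controls deviations of order $\sqrt n+r$. When $r$ is near $\sqrt n$, this replaces $n^{3/4}$ by $n^{1/2}$.

There is a similar gain for a uniformly random $p\times q$ matrix of zeros and ones with prescribed row and column sums. Let the cells be the items, and let the rows and the columns be the boxes. A cell goes to its row if it holds a one and to its column otherwise, and all other weights are zero. By Corollary 0.3, for any feasible margins, each tail of the number of ones in a fixed set $T$ of cells is at most

$$\exp\Big(-\frac{2\gamma^2}{|T|+4(p+q)^2}\Big).$$

For $p=q$ the fluctuations about the mean are thus $O(p)$. Barvinok (2010) locates such counts, when they are of order $p^2$, within $O(p^{3/2}\ln p)$ of their maximum entropy values.

The coefficient of $\nu$ in Theorem 0.1 cannot be lowered, by the central limit theorem for $K(n/2,n,n/2)$. The term $r^2$ is forced by a long alternating cycle, a familiar obstacle to concentration for random matchings (see e.g. Chekuri, Vondrák, & Zenklusen, 2011).

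**Proposition 0.4.** *Let $r$ and $n$ be even with $4\le r\le n$, and let $n_1=m=n/2$. There are capacities and weights for which*

$$4\operatorname{Var}(K)\ge\nu+\frac{(r-2)(r-3)}4\qquad\text{and}\qquad\mathcal P\Big(K-E(K)\ge\frac{r-2}4\Big)\ge\frac14 .$$

For these parameters the threshold is therefore sharp. The largest possible variance is asymptotic to the hypergeometric variance if and only if $r=o(\sqrt n)$. A tail bound $Ce^{-c\gamma^2/n}$ holds for all capacities and weights if and only if $r=O(\sqrt n)$. We do not determine the best coefficient of $r^2$ in the variance bound, which lies between $1/4$ and $1$.

The proofs rest on a theorem about graphs. Let $G$ be a finite multigraph without loops in which every degree is even. An orientation is *Eulerian* if indegree equals outdegree at every vertex. A real function $f$ on the directed versions of the edges is *antisymmetric* if it changes sign when an edge is reversed. For a walk $W$ we write $|W|$ for its number of steps and $f(W)$ for the sum of $f$ along it. A *trail* is a walk that uses no edge twice, and a *path* is a trail that visits no vertex twice.

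**Theorem 0.5.** *Let $G$ be as above, with $r$ vertices. Let $f$ be antisymmetric, with $|f(W)|\le|W|+1$ for every walk $W$. Let $F$ be the sum of $f$ over the edges of a uniformly random Eulerian orientation of $G$. Then*

$$E(F^2)\le\sum_ef(e)^2+2r^2,$$

*where the sum counts each edge once.*

The hypothesis holds in particular when $|f|\le1$. The argument combines several known devices. Pairing the edges at each vertex is a classical way to count Eulerian orientations (Las Vergnas, 1983; Schrijver, 1983). We use the loop decomposition from the theory of loop-erased walks (Lawler, 1991). Treating the vertices in random order is suggested by the approximate Gaussian elimination of Kyng and Sachdeva (2016). Superposing two assignments, by which we later deduce Theorem 0.2, is standard for matchings (e.g. Jerrum & Sinclair, 1989).

*Proof of Theorem 0.5.* We begin with an involution on trails. Every trail $T$ can be written uniquely as

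$$T=L_0\,e_1\,L_1\cdots e_s\,L_s,$$

where $e_1\cdots e_s$ is a path with vertices $u_0,\dots,u_s$, and $L_i$ is a closed trail at $u_i$, possibly empty, that avoids $u_0,\dots,u_{i-1}$. Indeed, $L_0$ must end at the last visit to $u_0$, the edge $e_1$ must come next, and so on.

Let $T^\circ=e_1\cdots e_s$, and let $T^*$ be obtained from $T$ by reversing every $L_i$ in place. Reversal does not change the vertex set of $L_i$, so $(T^*)^\circ=T^\circ$ and $T^{**}=T$. The trails $T$ and $T^*$ have the same edges and endpoints, and visit each vertex equally often. By antisymmetry,

$$f(T)+f(T^*)=2f(T^\circ). \tag{2}$$

Next we decompose the orientation. A *circuit* is a nonempty directed closed trail, taken up to cyclic rotation. A *configuration* is a partition of the edges of $G$ into circuits. Specifying a configuration amounts to specifying an Eulerian orientation and, at each vertex, a bijection from incoming to outgoing edges. Every Eulerian orientation admits the same number $\prod_u(\deg(u)/2)!$ of such choices. Hence a uniformly random configuration carries a uniformly random Eulerian orientation, and we work with the configuration from now on.

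Given its circuits up to reversal, their directions are independent and uniform. Since $F=\sum_Cf(C)$, summed over the circuits,

$$E(F^2)=E\Big(\sum_Cf(C)^2\Big).$$

For a set $H$ of vertices, cut each circuit at each of its passages through $H$. Call the resulting trails, together with the circuits that avoid $H$, the *$H$-pieces*. Define

$$Q(H)=\sum_{H\text{-pieces }W}f(W)^2 .$$

If $H$ is empty the pieces are the circuits, and if $H$ contains every vertex they are the single edges. So for any linear order of the vertices, with $H_u$ the set of vertices preceding $u$,

$$E(F^2)-\sum_ef(e)^2=\sum_uE\big(Q(H_u)-Q(H_u\cup\{u\})\big). \tag{3}$$

We will show that, averaged over all orders, each term on the right is at most $2r$.

Fix a set $H$ and a vertex $u\notin H$. Cutting the circuits through $u$ at each passage through $u$ produces *excursions*, which are trails from $u$ to $u$ with no visit to $u$ in between. Let $\mathcal G$ record the edge sets of the excursions, together with the circuits that avoid $u$.

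To recover a configuration from $\mathcal G$, we choose an excursion traversing each of these edge sets, and a permutation saying which excursion follows which. Every choice is allowed, and different choices give different configurations. Thus, given $\mathcal G$, the excursions and the permutation are mutually independent and uniform. In particular, each excursion has the same conditional law as its reversal. Write $E_{\mathcal G}$ for conditional expectation given $\mathcal G$.

Call an excursion *active* if it meets $H$. This is determined by $\mathcal G$, and we number the active excursions $1,\dots,D$. The *head* of an active excursion runs from $u$ to its first visit to $H$. Its *tail* runs from its last visit to $H$ back to $u$. Let $A_i$ and $B_i$ be the values of $f$ on the head and the tail of excursion $i$.

Let $\theta(i)$ be the next active excursion after $i$ along its circuit, possibly $i$ itself. Deleting a fixed set of elements from the cycles of a uniform permutation leaves a uniform permutation. Hence, given $\mathcal G$, the permutation $\theta$ of $\{1,\dots,D\}$ is uniform and independent of the excursions.

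An $H$-piece through $u$ is of one of two kinds. It may be a circuit made of inactive excursions. Otherwise it consists of the tail of some active excursion $i$, then zero or more inactive excursions, then the head of $\theta(i)$. Cutting at $u$ separates it into exactly these parts. So $Q(H)-Q(H\cup\{u\})$ is twice the sum of $f(W)f(W')$ over unordered pairs of distinct parts $W,W'$ of a common piece.

Given $\mathcal G$, the value of $f$ on an inactive excursion is symmetric, and is independent of the other excursions and of the permutation. Every product involving such a value therefore has conditional mean zero, and we are left with

$$E_{\mathcal G}\big(Q(H)-Q(H\cup\{u\})\big)=2E_{\mathcal G}\Big(\sum_{i=1}^DB_iA_{\theta(i)}\Big)=\frac2D\sum_{i,i'=1}^DE_{\mathcal G}(B_iA_{i'}). \tag{4}$$

Here and below, expressions divided by $D$ are zero when $D=0$.

Reversing excursion $i$ sends $(A_i,B_i)$ to $(-B_i,-A_i)$. Hence $\delta_i=E_{\mathcal G}(A_i)$ equals $-E_{\mathcal G}(B_i)$. By independence, the terms with $i\ne i'$ contribute

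$$-\sum_{i\ne i'}\delta_i\delta_{i'}=\sum_i\delta_i^2-\Big(\sum_i\delta_i\Big)^2 .$$

Dropping the negative square gives

$$\sum_{i,i'}E_{\mathcal G}(B_iA_{i'})\le\sum_i\big(E_{\mathcal G}(A_iB_i)+\delta_i^2\big). \tag{5}$$

A head or a tail may contain very many edges, but we now show that only its number of distinct vertices matters. Let $\ell_i$ and $\ell_i'$ be the numbers of distinct vertices outside $H$, counting $u$, on the head and on the tail of excursion $i$. Let $A_i^\circ$ and $B_i^\circ$ be the values $f(T^\circ)$ when $T$ is the head and the tail, respectively. These two paths have at most $\ell_i$ and $\ell_i'$ edges, and they join at $u$ to form a walk. The hypothesis on $f$ gives

$$|A_i^\circ+B_i^\circ|\le\ell_i+\ell_i'+1 .$$

The head and the tail have no edge in common. Applying $T\mapsto T^*$ to the head, or to the tail, therefore gives two commuting involutions on the set of excursions with the given edge set. Both preserve $A_i^\circ$ and $B_i^\circ$. Averaging over them and using (2), we find

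$$E_{\mathcal G}(A_iB_i)=E_{\mathcal G}(A_i^\circ B_i^\circ),\qquad\delta_i=E_{\mathcal G}\Big(\frac{A_i^\circ-B_i^\circ}2\Big).$$

By Jensen's inequality,

$$\begin{aligned}
E_{\mathcal G}(A_iB_i)+\delta_i^2&\le E_{\mathcal G}\Big(A_i^\circ B_i^\circ+\frac{(A_i^\circ-B_i^\circ)^2}4\Big)=E_{\mathcal G}\Big(\frac{(A_i^\circ+B_i^\circ)^2}4\Big)\\
&\le E_{\mathcal G}\Big(\frac{(\ell_i+\frac12)^2+(\ell_i'+\frac12)^2}2\Big)=E_{\mathcal G}\Big(\big(\ell_i+\tfrac12\big)^2\Big),
\end{aligned}\tag{6}$$

where the last equality holds because reversal interchanges $\ell_i$ and $\ell_i'$.

Let $N_x$ be the number of active excursions with $\ell_i\ge x$. Since $(\ell+\frac12)^2=\frac14+\sum_{x=1}^\ell2x$, combining (4), (5) and (6) yields

$$E\big(Q(H)-Q(H\cup\{u\})\big)\le2E\Big(\frac14+\sum_{x=1}^r2x\,\frac{N_x}D\Big). \tag{7}$$

Now let the order be uniformly random and independent of the configuration, and take $H=H_u$. Fix the configuration, the vertex $u$ and an integer $1\le x\le r$. List the distinct vertices of each excursion from $u$ in order of first appearance, starting with $u$. Let $I$ be the set of excursions whose list has at least $x$ entries. This set does not depend on the order. Let $U\subseteq I$ consist of the excursions whose first $x$ entries all lie outside $H$.

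Every excursion counted by $N_x$ belongs to $U$, and every excursion in $I\setminus U$ is active. Thus $N_x\le|U|$ and $D\ge N_x+|I|-|U|$. If $N_x>0$, then $H$ and $I$ are nonempty and

$$\frac{N_x}D\le\frac{N_x}{N_x+|I|-|U|}\le\frac{|U|}{|I|}.$$

A given member of $I$ lies in $U$ exactly when $u$ is the earliest, in the random order, of its first $x$ entries. This event has probability $1/x$. It contains the event that $H$ is empty, which has probability $1/r$ and on which $N_x=0$. The mean of $N_x/D$ over the order is therefore at most $1/x-1/r$.

By (7), the mean over the order of each term on the right of (3) is at most

$$2\Big(\frac14+\sum_{x=1}^r2x\Big(\frac1x-\frac1r\Big)\Big)=2\Big(r-\frac34\Big).$$

There are $r$ terms, and the left side of (3) does not depend on the order, so it is at most $2r^2$. ♦

*Proof of Theorem 0.2.* Let $\phi'$ be an independent copy of $\phi$, with total score $S'$. Condition on the unordered pairs $\{\phi(j),\phi'(j)\}$ for all $j$. They define a multigraph $G$ on the $r$ boxes, with one edge for each item such that $\phi(j)\ne\phi'(j)$. Direct that edge from $\phi'(j)$ to $\phi(j)$.

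If $c_k$ items go to box $k$ under both assignments, then $k$ has degree $2(R_k-c_k)$. An orientation of $G$ gives two assignments with the right capacities exactly when every $k$ has indegree $R_k-c_k$, that is, when it is Eulerian. The product $\prod_jw_{\phi(j),j}\,w_{\phi'(j),j}$ is the same for all these orientations. So the conditional law of the orientation is uniform on the Eulerian orientations of $G$.

Put $g_{kj}=a_{kj}-b_k$, and give the edge $j$, traversed from $k$ to $k'$, the value $f=g_{k'j}-g_{kj}$. Along a walk $W$ the terms in $a$ contribute at most $|W|$ in absolute value, and the terms in $b$ telescope. Hence $|f(W)|\le|W|+1$. Since $\sum_jb_{\phi(j)}=\sum_kR_kb_k$ is constant, we have $F=S-S'$. Applying Theorem 0.5 conditionally and taking expectations,

$$2\operatorname{Var}(S)=E(F^2)\le\sum_jE\big((g_{\phi(j),j}-g_{\phi'(j),j})^2\big)+2r^2=2\sum_j\operatorname{Var}(g_{\phi(j),j})+2r^2 .$$

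♦

*Proof of Theorem 0.1.* Let $s_k$ be the indicator that box $k$ is one of the fixed boxes, and let $d_j$ be the indicator that item $j$ is defective. Take

$$a_{kj}=\mathbf 1\{s_k=d_j\}=(2d_j-1)s_k+1-d_j .$$

Then $S=2K+n-n_1-m$, so $\operatorname{Var}(S)=4\operatorname{Var}(K)$.

We apply Theorem 0.2 with two choices of $b$, which correspond to the two ways in which Hush and Scovel pair the terms of their slope. With $b=0$,

$$\sum_j\operatorname{Var}(a_{\phi(j),j})=\sum_j\operatorname{Var}(s_{\phi(j)})\le E\Big(\sum_j\Big(s_{\phi(j)}-\frac{n_1}n\Big)^2\Big)=\frac{n_1(n-n_1)}n .$$

With $b_k=(2m/n-1)s_k$ we have $a_{kj}-b_k=2(d_j-m/n)s_k+1-d_j$. Since $\operatorname{Var}(s_{\phi(j)})\le\frac14$,

$$\sum_j\operatorname{Var}(a_{\phi(j),j}-b_{\phi(j)})\le\sum_j\Big(d_j-\frac mn\Big)^2=\frac{m(n-m)}n .$$

Hence $4\operatorname{Var}(K)\le\nu+r^2$ for every choice of weights.

Let $\psi(t)=\ln E(e^{tK})$. Then $\psi''(t)$ is the variance of $K$ under the law (1) with weights $w_{kj}e^{ts_kd_j}$. So $\psi''(t)\le(\nu+r^2)/4$ for all real $t$, and integrating twice gives

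$$\ln E\big(e^{t(K-E(K))}\big)\le\frac{t^2(\nu+r^2)}8 .$$

Markov's inequality with $t=\pm4\gamma/(\nu+r^2)$ gives the two tail bounds. ♦

*Proof of Corollary 0.3.* Let $\psi(t)=\ln E(e^{tS})$. Apply Theorem 0.2 with $b=0$ and weights $w_{kj}e^{ta_{kj}}$. The variance of a variable in $[0,1]$ is at most $\frac14$ and at most its mean, so

$$\psi''(t)\le\min\big(n'/4,\ \psi'(t)\big)+r^2 .$$

The bound $\psi''\le n'/4+r^2$ gives the first estimate as above.

For the second, put $y=\psi'+r^2$, so that $y'\le y$ and $y(0)=E(S)+r^2$. For $t\ge0$ we get $y(t)\le y(0)e^t$. Hence, for $0\le t<3$,

$$\psi(t)-tE(S)\le y(0)(e^t-1-t)\le\frac{y(0)\,t^2}{2(1-t/3)} .$$

Taking $t=\gamma/(y(0)+\gamma/3)$ in Markov's inequality bounds the upper tail. For $t\le0$, convexity of $\psi$ gives $\psi''(t)\le y(t)\le y(0)$, so the lower tail is at most $e^{-\gamma^2/(2y(0))}$. ♦

*Proof of Proposition 0.4.* Put $s=r-2$ and $N=n-s$. Take $s$ boxes of capacity one and $s$ items, both indexed modulo $s$. Give item $j$ weight one for boxes $j$ and $j+1$, and weight zero for all others. Let the even items be defective, and let $K$ count the even boxes. Either every item $j$ goes to box $j$, or every item $j$ goes to box $j+1$. These items therefore contribute $s/2$ or $0$ to $K$, each with probability $\frac12$.

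The remaining two boxes have capacity $N/2$, and $K$ counts one of them. The remaining $N$ items have weight one for these two boxes and zero for the others, and half of them are defective. They contribute an independent copy of $K(N/2,N,N/2)$, which is symmetric about its mean and has variance $N^2/(16(N-1))\ge N/16$.

Since $\nu=n/4$,

$$4\operatorname{Var}(K)\ge\frac{s^2}4+\frac N4=\nu+\frac{s(s-1)}4 .$$

With probability at least $\frac14$, the first contribution equals $s/2$ and the second is at least its mean. In that case $K-E(K)\ge s/4$. ♦
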